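# On the number of evaluations for stable least squares with damped Hermite bases in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete least squares on $\mathbb R^d$ with the bases $e^{-s|y|^2/2}H_{\mathbf n}(y)$ of total degree at most $q$. The value $s=0$ gives the Hermite polynomials. The value $s=1$ gives the Hermite functions, for which Tang and Zhou asked whether a better mapping of the design points could make a linear rule work. Let $N$ be the number of basis functions. We prove that the least number of equally weighted points giving condition number at most $\kappa>1$ lies between $cNe^{(1-\varepsilon)E}$ and $CNe^{(1+\varepsilon)E}$, with an explicit exponent $E=E(q,d,s)$. This holds for all $d\ge1$, $s\in[0,1]$ and $q\ge q_0$, where $c,C,q_0$ depend only on $\kappa$ and $\varepsilon$. For Hermite functions of any degree $q\ge2$, every design needs $cN\exp(c\min\{d,\sqrt{qd}\})$ points. Thus no mapping or scaling gives a linear rule uniformly in the dimension. The exponent vanishes only at $s=2q/(2q+d)$. For this value, $O(N\log N)$ independent Gaussian points suffice with high probability, with an explicit constant independent of $q$ and $d$.

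## 1. Introduction

In uncertainty quantification, the output of a model with $d$ Gaussian parameters is often replaced by a truncated Hermite expansion [16]. Its $N$ coefficients can be fitted by least squares to $m$ runs of an existing solver. Each run is expensive, so one would like the design matrix to be well conditioned under a *linear rule*, with $m$ proportional to $N$. For independent samples, the standard sufficient condition involves the largest value of the sum of the squared basis functions [2]. For Hermite polynomials this sum is unbounded.

Tang and Zhou [13] proposed to use Hermite *functions* instead, evaluated at uniform random points mapped from a cube onto $\mathbb R^d$. Their stability theorem is one-dimensional and requires of order $N\log N$ points. Their experiments, in at most three dimensions, favor total degree spaces. They close by asking whether better mappings could work well with a linear rule, and they name high dimensions as a further issue.

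Later work chose the points and the weights together. Narayan, Jakeman and Zhou [8] used Christoffel function weights. Hampton and Doostan [4] and Cohen and Migliorati [3] showed that these weights, with the associated non-product sampling density, require only $O(N\log N)$ points. Subsampling removes the logarithm; see the survey [1]. The results closest to ours are the upper bounds in [4] for two simple strategies. "Standard" sampling uses the Hermite polynomials, and "asymptotic" sampling uses the Hermite functions on a ball. These are suggested in [4] for degree below and above the dimension, respectively.

Lower bounds for random designs were obtained by Xu and Zhang [17] on an interval. Weinberger [15] recently found sharp worst-subspace thresholds for low-degree regression from uniform samples on the Boolean cube. We know of no earlier determination of the number of points that the Hermite polynomials or functions need in growing dimension when the design is arbitrary.

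We answer this question for the whole family of bases $e^{-s|y|^2/2}H_{\mathbf n}(y)$, $0\le s\le1$, of total degree at most $q$. Stability means, as in [13], that the unweighted design matrix has a bounded condition number. Our main results are the following.

- We find the minimal number of points, over all designs, up to a constant factor and a factor $1\pm\varepsilon$ in an explicit exponent. The estimate is uniform in $d$ and $s$ once $q$ exceeds a constant depending on $\varepsilon$ and the permitted condition number (Theorem 3.6).
- For Hermite functions with $q\ge2$, a linear rule is possible exactly when $d$ stays bounded. If $q=d$ is large, more than $1.94^dN$ points are needed (Corollary 4.1). Under a linear rule, the condition number grows at least exponentially in $\min\{q,d\}$ (Theorem 4.2).
- For Hermite polynomials with the best design, a linear rule is possible exactly when $q=O(d^{1/3})$ (Corollary 4.3).
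- The choice $s=2q/(2q+d)$, with the coordinatewise mapping $y=\sqrt{1+2q/d}\,\operatorname{erf}^{-1}\xi$, is stable with $O(N\log N)$ random points for all $q$ and $d$. Its coherence is within a factor $9$ of the optimum attained in [3, 4], although both the density and the weight are plain Gaussians (Theorem 3.3).

The lower bounds concern the conditioning of these bases. They are not lower bounds for the approximation error, and they do not restrict methods that use other weights.

Section 2 sets up the problem and gives a first obstruction. Section 3 contains the construction and the general two-sided estimate. Section 4 applies it to the two classical expansions, and Section 5 concludes.

## 2. The least square projection

### 2.1 Multivariate approximation spaces

Let $d\gamma=\pi^{-d/2}e^{-|y|^2}dy$, and write $\|\cdot\|$ for the norm of $L^2(\gamma)$. Let $H_{\mathbf n}$, $\mathbf n\in\mathbb N_0^d$, be the orthonormal Hermite polynomials. For integers $q,d\ge1$, those with $|\mathbf n|\le q$ span the total degree space $\mathbf D_q^d$, of dimension $N=\binom{q+d}{d}$. For a damping parameter $s\in[0,1]$, put
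$$\Phi_{\mathbf n}(y)=e^{-s|y|^2/2}H_{\mathbf n}(y),\qquad |\mathbf n|\le q .$$
Fitting $e^{-s|y|^2/2}f$ in this basis at points $y_1,\dots,y_m$ amounts to computing
$$f_m=\arg\min_{p\in\mathbf D_q^d}\sum_{i=1}^m e^{-s|y_i|^2}\big(p(y_i)-f(y_i)\big)^2. \tag{2.1}$$
The method of [13] is the case $s=1$.

Throughout we use
$$r=|y|^2,\quad a=\frac d2,\quad R=q+a,\quad w=\sqrt{q(q+d)},\quad M=\frac{qd}{q+d},\quad s_*=\frac qR .$$
Note that $w^2=R^2-a^2$ and $M\asymp aq/R\asymp\min\{q,d\}$. Here $\asymp$ means that the ratio lies between two positive constants. The positive constants $c,C$ may change from line to line.

### 2.2 Algebraic formulation

The design matrix is
$$\mathbf A=\Big(\sum_{i=1}^m\Phi_{\mathbf n}(y_i)\Phi_{\mathbf n'}(y_i)\Big)_{|\mathbf n|,|\mathbf n'|\le q},\qquad \operatorname{cond}(\mathbf A)=\frac{\lambda_{\max}(\mathbf A)}{\lambda_{\min}(\mathbf A)}\in[1,\infty].$$
For $\kappa>1$, let $m_\kappa(q,d,s)$ be the least $m$ for which some points $y_1,\dots,y_m\in\mathbb R^d$, not necessarily distinct, give $\operatorname{cond}(\mathbf A)\le\kappa$. A scaling factor $\alpha$ only replaces $y_i$ by $\alpha y_i$ in $\mathbf A$. Lower bounds for $m_\kappa$ therefore cover every mapping and every scaling factor.

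Suppose that $\operatorname{cond}(\mathbf A)\le\kappa$. Set $r_i=|y_i|^2$ and
$$\lambda=\lambda_{\min}(\mathbf A),\qquad \mu=\lambda^{-1}\sum_{i=1}^m e^{-sr_i}\delta_{r_i}.$$
Let $\rho_b$ be the Gamma law $r^{b-1}e^{-r}dr/\Gamma(b)$. Under $\gamma$ the variable $r$ has law $\rho_a$. Testing $\mathbf A$ on radial polynomials gives
$$\int P^2d\rho_a\le\int P^2d\mu\le\kappa\int P^2d\rho_a\qquad(\deg P\le q/2). \tag{2.2}$$
The sum $K=\sum_{|\mathbf n|\le q}H_{\mathbf n}(y)^2$ depends only on $r$, by rotation invariance. From the definition of $\mu$, and because $\mathbf A$ dominates each of its rank one summands,
$$m=\lambda\int e^{sr}d\mu,\qquad \kappa\lambda\ge e^{-sr_i}K(r_i)\quad(1\le i\le m). \tag{2.3}$$
Our lower bounds use the design only through (2.2) and (2.3). For the upper bounds we need two known facts.

**Lemma 2.1.** *Let $v$ be a vector of $N$ real functions, orthonormal for a probability measure $\nu$, with $|v|^2\le\mathcal K$ everywhere.*

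*(i) For independent $y_i\sim\nu$, the matrix $m^{-1}\sum_i v(y_i)v(y_i)^\top$ has its spectrum in $[\frac12,\frac32]$ with probability at least $1-2Ne^{-m/(12\mathcal K)}$.*

*(ii) For each $\kappa>1$, there are at most $C_\kappa\mathcal K$ points for which $\sum_i v(y_i)v(y_i)^\top$ has condition number at most $\kappa$.*

*Proof.* Part (i) is the matrix Chernoff inequality [14], used as in [2].

For (ii) we recall the halving argument of [9, 5]. By [7, Corollary 1.5], vectors with $\sum u_iu_i^\top=\mathbf I$ and $|u_i|^2\le\tau\le1$ can be split into two classes, each contributing at most $(2^{-1/2}+\sqrt\tau)^2\mathbf I$. Each contribution then lies between $\frac12(1\pm5\sqrt\tau)\mathbf I$.

By the law of large numbers, start with $n$ points for which $\mathbf G=n^{-1}\sum v(y_i)v(y_i)^\top$ is as close to $\mathbf I$ as we wish. While $n>C\mathcal K$ and $\mathbf G\ge\frac12\mathbf I$, split the vectors $(n\mathbf G)^{-1/2}v(y_i)$, with $\tau=2\mathcal K/n$. Keep the smaller class and replace $n$ by $n/2$. The new matrix lies between $(1\pm5\sqrt\tau)\mathbf G$, and at most $n$ points remain. The successive values of $\sqrt\tau$ sum to at most $5/\sqrt C$. For large $C$, the matrix therefore stays close to $\mathbf I$ until $n\le C\mathcal K$. ∎

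### 2.3 The Hermite function expansion: stability issue

A short argument shows that a fixed positive damping is already costly in degree two.

**Proposition 2.2.** *For $q\ge2$, $d\ge1$, $s\in[0,1]$ and $\kappa>1$,*
$$m_\kappa(q,d,s)\ge\tfrac1{17}\exp\big(s\sqrt{2d/\kappa}\big).$$

*Proof.* Choose an index $i$ with probability $\pi_i$ proportional to $e^{-sr_i}$. Let $\bar r$ be the mean of $r_i$. By (2.2) with $P=1$ and $P=r-\bar r$, the variance of $r_i$ is at least $a/\kappa$. Hence $X=-\log\pi_i$ has standard deviation at least $s\sqrt{a/\kappa}$.

On the other hand, $X\ge0$ and $\Pr\{X>\log m+x\}\le e^{-x}$. The standard deviations of $\min\{X,\log m\}$ and $(X-\log m)_+$ are thus at most $\frac12\log m$ and $\sqrt2$. So $s\sqrt{a/\kappa}\le\frac12\log m+\sqrt2$, and $e^{2\sqrt2}<17$. ∎

The second paragraph is a simple form of the bound on the variance of the surprisal in [11]. With $r=y_1+\dots+y_d$, the same proof gives $m\ge\frac1{17}\exp(2\sqrt{d/\kappa})$ for the Laguerre functions of [13] in any total degree $q\ge1$.

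For $q=2$ we have $N\sim d^2/2$. So Hermite functions admit no rule that is polynomial in $N$ uniformly in $d$. This suggests letting $s$ depend on $q$ and $d$.

## 3. The partially damped expansions

### 3.1 The sum of the squared basis functions

We estimate $K$ by the saddle point method. Mehler's formula [12] states that, for $|z|<1$,
$$Z(z):=\sum_{\mathbf n}z^{|\mathbf n|}H_{\mathbf n}(y)^2=(1-z^2)^{-a}\exp\Big(\frac{2rz}{1+z}\Big).$$
For $r\ge0$, define the concave functions
$$k(r)=\min_{0<t<1}\Big\{-q\log t-a\log(1-t^2)+\frac{2rt}{1+t}\Big\},\qquad g(r)=a\log\frac ra+a-r, \tag{3.1}$$
with $g(0)=-\infty$. The expression in braces is $\log(t^{-q}Z(t))$. It is strictly convex in $\log t$ and tends to infinity at both ends. Write $t=t(r)$ for its minimizer, and put $u=(1-t)/(1+t)$. Then $k'=1-u$, and
$$q=\frac{2at^2}{1-t^2}+\frac{2rt}{(1+t)^2},\qquad\text{equivalently}\qquad 2q=\frac{a(1-u)^2}{u}+r(1-u^2). \tag{3.2}$$
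At $r=R$ the solution is $u=a/R$, that is, $t=q/(q+d)$. It follows that
$$k'(R)=s_*=-g'(R),\qquad e^{k(R)+g(R)}=\frac{(q+d)^{q+d}}{q^qd^d}.$$
The standard bounds for binomial coefficients [6, Chapter 10, Lemma 7] now read
$$\sqrt{2\pi M}\,N\le e^{k(R)+g(R)}\le\sqrt{8M}\,N. \tag{3.3}$$

**Lemma 3.1.** *Let $0<\eta<1$ and $|r-R|\le(1-\eta)R$. With constants depending only on $\eta$,*
$$1-t\asymp u\asymp\frac aR,\qquad t\asymp1-u\asymp\frac qR,\qquad -k''(r)\asymp\frac M{R^2}.$$

*Proof.* By (3.2), $a/u-2a\le2q\le a/u-a+r$. Hence $\eta R-a\le a/u\le2R$. Since also $a/u\ge a$, we obtain $a/u\ge\eta R/2$. Next, (3.2) gives
$$r(1-u)\le2q\le(1-u)(a/u+2r),$$
so $1-u\asymp q/R$. The relations $1-t\asymp u$ and $t\asymp1-u$ are immediate. Finally, differentiating (3.2) yields
$$-\frac1{k''}=\frac1{u'}=\frac a{u^2}+\frac{2ru}{1-u^2}\asymp\frac{R^2}a+\frac{aR}q\asymp\frac{R^3}{aq}.\qquad∎$$

**Lemma 3.2.** *(i) For all $q,d\ge1$ and $r\ge0$, we have $K(r)\le3M^{-1/2}e^{k(r)}$.*

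*(ii) For $0<\eta<1$ there are $c,q_0$, depending only on $\eta$, such that $K(r)\ge cM^{-1/2}e^{k(r)}$ whenever $q\ge q_0$ and $|r-R|\le(1-\eta)R$.*

*Proof.* (i) Termwise comparison gives $K\le t^{-q}Z(t)=e^k$. This settles $d\le3$, where $M<3$. Let $d\ge4$. Cauchy's formula for $Z(z)/(1-z)$ gives
$$Ke^{-k}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\psi(\phi)}{1-te^{\mathrm i\phi}}\,d\phi,\qquad\psi(\phi)=e^{-\mathrm iq\phi}\frac{Z(te^{\mathrm i\phi})}{Z(t)}. \tag{3.4}$$
Put
$$V_1=\frac{4at^2}{(1-t^2)^2},\qquad V_2=\frac{2rt(1-t)}{(1+t)^3},\qquad V=V_1+V_2,\qquad B=(1-t)^2V.$$
For $z=te^{\mathrm i\phi}$ we have $|1-z^2|^2=(1-t^2)^2+4t^2\sin^2\phi$ and
$$\frac{2t}{1+t}-\operatorname{Re}\frac{2z}{1+z}=\frac{2t(1-t)(1-\cos\phi)}{(1+t)|1+z|^2}.$$
Use $|1+z|\le1+t$, then $(1+x)^{a/2}\ge1+ax/2$ and $1-\cos\phi\ge\frac12\sin^2\phi$. This gives
$$|\psi(\phi)|\le\frac{e^{-V_2(1-\cos\phi)}}{1+\frac12V_1\sin^2\phi}\le\frac1{1+\frac12V\sin^2\phi}. \tag{3.5}$$
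The last function has mean $(1+V/2)^{-1/2}$. Therefore $Ke^{-k}\le\sqrt{2/B}$.

Let $q_1,q_2$ be the two summands in the first equation of (3.2). Then
$$B=\frac{t^2d}{(1+t)^2}+uq_1+u^3(1+t)^2q_2\ge\frac{(1-u)^2}4\,d+u^3q .$$
By the Cauchy–Schwarz inequality,
$$B\ge\Big(\frac{1-u}2+u^{3/2}\Big)^2M\ge\Big(\frac{13}{27}\Big)^2M, \tag{3.6}$$
the minimum being at $u=1/9$. Since $27\sqrt2/13<3$, part (i) follows.

(ii) If the claim fails, there is a sequence of admissible $(q,d,r)$ with $q\to\infty$ and $\sqrt M\,Ke^{-k}\to0$. After passing to a subsequence, either $d$ is fixed or $d\to\infty$.

Suppose that $d$ is fixed. Eventually $r\le(2-\eta/2)q$. Let $u_1=4a/(\eta q)$ and $t_1=(1-u_1)/(1+u_1)$. Under the probability weights $t_1^{|\mathbf n|}H_{\mathbf n}^2/Z(t_1)$, the mean of $|\mathbf n|$ is at most $\frac12(a/u_1+r)\le(1-\eta/8)q$. Markov's inequality gives
$$K\ge\frac\eta8Z(t_1)\ge\frac\eta8\,t_1^qe^k .$$
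As $t_1^q\to e^{-8a/\eta}$ and $M\ge\frac12$, this is a contradiction.

Suppose that $d\to\infty$, so that $M\to\infty$. Lemma 3.1 and (3.6) give $B\asymp M$ and $V_2\asymp M$. At $\phi=0$, the first two derivatives of $\log\psi$ are $0$ and $-V$. For $|\phi|\le\pi/2$ we have $|1+z|\ge1$, so the third derivative has modulus
$$\Big|\frac{8az^2(1+z^2)}{(1-z^2)^3}+\frac{2rz(1-4z+z^2)}{(1+z)^4}\Big|\le\frac{16at^2}{(1-t)^3}+12rt\le\frac{CM}{(1-t)^3}.$$
Substitute $\phi=x/\sqrt V=(1-t)x/\sqrt B$. For fixed $x$ we get $\psi\to e^{-x^2/2}$ and $(1-t)/(1-z)\to1$. By (3.5), the product of these factors is dominated on $|\phi|\le\pi/2$ by $(1+2x^2/\pi^2)^{-1}$. This arc therefore contributes $(1+o(1))(2\pi B)^{-1/2}$ to (3.4).

On the other arc, $|1-z|\ge1$ and $|\psi|\le e^{-V_2}\le e^{-cM}$. Hence $Ke^{-k}\asymp M^{-1/2}$, again a contradiction. ∎

### 3.2 Stability under a Gaussian mapping

The upper estimate already gives the construction.

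**Theorem 3.3.** *Let $q,d\ge1$, $s=s_*$ and $L=\sqrt{1+2q/d}$. Let $y_i=L\operatorname{erf}^{-1}(\xi_i)$, coordinatewise, where the $\xi_i$ are independent and uniform on $(-1,1)^d$. Then the functions $L^{d/2}\Phi_{\mathbf n}$ are orthonormal for the law of $y_i$, and their coherence satisfies*
$$\sup_{y\in\mathbb R^d}\sum_{|\mathbf n|\le q}L^d\,\Phi_{\mathbf n}(y)^2\le9N. \tag{3.7}$$
*Consequently, for $0<\beta<1$,*
$$\Pr\{\operatorname{cond}(\mathbf A)\le3\}\ge1-\beta\qquad\text{if}\quad m\ge108\,N\log(2N/\beta).$$

*Proof.* We have $L^2=R/a=1/(1-s_*)$. The law of $y_i$ is therefore $L^{-d}e^{s_*r}d\gamma$, which gives orthonormality. By concavity, $k(r)-s_*r\le k(R)-q$. Also $L^de^{-q}=e^{g(R)}$. Lemma 3.2(i) and (3.3) now give
$$L^de^{-s_*r}K(r)\le3M^{-1/2}e^{k(R)+g(R)}\le3\sqrt8\,N<9N.$$
The last assertion is Lemma 2.1(i). ∎

For any $N$ functions orthonormal under a probability measure, the sum of squares has mean $N$. So (3.7) is optimal up to the factor $9$.

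Accuracy follows by the argument of [2]. For $f\in L^2(\gamma)$, let $f_\perp$ be its component orthogonal to $\mathbf D_q^d$. The vector with entries $L^dm^{-1}\sum_ie^{-s_*r_i}f_\perp(y_i)H_{\mathbf n}(y_i)$ has mean zero. By (3.7), its mean square length is at most $9N\|f_\perp\|^2/m$. If $\Omega$ is the event $L^d\mathbf A/m\ge\frac12\mathbf I$, the solution of (2.1) thus satisfies
$$\mathbb E\big[\|f-f_m\|^2\,\mathbf 1_\Omega\big]\le(1+36N/m)\min_{p\in\mathbf D_q^d}\|f-p\|^2.$$

### 3.3 The location of the design points

For $\theta>0$, let $I_\theta=\{r\ge0:|r-R|\le\theta w\}$. The next two lemmas show that, for large $q$, a stable design need not go much beyond the shell $r\in I_1$, but must nearly fill it.

**Lemma 3.4.** *Let $T_q$ be multiplication by $r$ on $\mathbf D_q^d$, followed by orthogonal projection onto that space. Then $T_q-R$ has norm at most $w$. Moreover, for $p\in\mathbf D_q^d$ and integers $J\ge1$,*
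$$\int_{r\notin I_\theta}p^2d\gamma\le\Big(\frac{1+4J/q}\theta\Big)^{2J}\|p\|^2. \tag{3.8}$$

*Proof.* Let $\|p\|=1$, $x=\int rp^2d\gamma$ and $\varphi=\pi^{-d/4}e^{-r/2}p$. The function $\varphi$ is a combination of eigenfunctions of $-\nabla^2+|y|^2$ with eigenvalues $2|\mathbf n|+d\le2R$. Hence $x+\int|\nabla\varphi|^2dy\le2R$. Heisenberg's inequality states that $x\int|\nabla\varphi|^2dy\ge a^2$. Thus $x^2-2Rx+a^2\le0$, that is, $|x-R|\le w$. Since $T_q$ is symmetric, the first claim follows.

We have $(r-R)^Jp=(T_{q+2J}-R)^Jp$. By the first claim in degree $q+2J$, the operator $T_{q+2J}-R$ has norm at most $w(1+2J/q)+2J\le w(1+4J/q)$. Markov's inequality gives (3.8). ∎

**Lemma 3.5.** *Let $\kappa>1$ and $0<\eta<1$. There are $c,C,q_0$, depending only on $\kappa$ and $\eta$, with the following property. For $q\ge q_0$ and $d\ge1$, there is a positive $\Delta\le\min\{\eta w/4,\ CR/\sqrt a\}$ such that every $\mu$ satisfying (2.2) obeys*
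$$\int_{|r-r_0|\le\Delta}e^{-g(r)}d\mu(r)\ge c\qquad\text{for all }r_0\in I_{1-\eta}. \tag{3.9}$$

We test (2.2) on tapered truncations of the Laguerre generating function. The untruncated functions are known as $SU(1,1)$ coherent states [10]. Tapered radial polynomials are also used for concentration in [15]. Here we need a pointwise bound in addition.

*Proof.* Fix an integer $j\ge1$, to be chosen at the end. Put $b=a+2j$ and $n=\lfloor q/2\rfloor-j-1$. We assume that $q$ is large in terms of $\eta$ and $j$. Note that $\eta R\le r_0\le2R$. Norms in this proof are those of $L^2(\rho_b)$.

*Step 1: a function concentrated at $r_0$.* Let $\ell_l$ be the orthonormal polynomials of $\rho_b$ with positive leading coefficients. They satisfy [12]
$$r\ell_l=\alpha_{l+1}\ell_{l+1}+(2l+b)\ell_l+\alpha_l\ell_{l-1},\qquad\alpha_l^2=l(l+b-1). \tag{3.10}$$
With $(b)_l=\Gamma(b+l)/\Gamma(b)$, their generating function gives, for $|z|<1$,
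$$f_z(r):=\frac{(1-|z|^2)^{b/2}}{(1+z)^b}e^{rz/(1+z)}=(1-|z|^2)^{b/2}\sum_{l\ge0}\sqrt{\frac{(b)_l}{l!}}\,z^l\ell_l(r).$$
Setting $\omega=(1-|z|^2)/|1+z|^2$ and maximizing over $\omega>0$, we find
$$|f_z(r)|^2=\omega^be^{(1-\omega)r}\le\Big(\frac b{er}\Big)^be^r. \tag{3.11}$$

Take $z=(r_0-b)/(r_0+b)$, so that $\omega=b/r_0$, and write $f_z=\sum c_l\ell_l$. The measure $f_z^2\rho_b$ is a Gamma law with mean $r_0$ and variance $r_0^2/b$. The numbers $c_l^2$ form a negative binomial distribution with mean
$$\bar l=\frac{bz^2}{1-z^2}=\frac{(r_0-b)^2}{4r_0}.$$
Since $w^2\ge qR$,
$$\frac q2-\frac{(r_0-a)^2}{4r_0}=\frac{w^2-(r_0-R)^2}{4r_0}\ge\frac{\eta q}8. \tag{3.12}$$
Replacing $a$ by $b$ increases $(r_0-a)^2/(4r_0)$ by at most $(j^2+ja)/r_0\le(j^2+j)/\eta$. Thus, for large $q$,
$$\bar l\le(1-\eta/5)n,\qquad n\ge20/\eta. \tag{3.13}$$

*Step 2: truncation.* Let $n_1=\lceil(1-\eta/10)n\rceil$, so that $n-n_1\ge\eta n/20$. Let $\chi$ equal $1$ on $[-n_1,n_1]$, vanish outside $(-n,n)$, and be linear in between. Put $P=\sum\chi(l)c_l\ell_l$.

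The de la Vallée Poussin kernel $\sum_{l\in\mathbb Z}\chi(l)e^{\mathrm il\phi}$ is a combination of two Fejér kernels. Its mean modulus is at most $(n+n_1)/(n-n_1)\le40/\eta$. The polynomial $P$ is the mean of $f_{ze^{\mathrm i\phi}}$ against this kernel. By (3.11), and by Markov's inequality with (3.13),
$$P(r)^2\le\Big(\frac{40}\eta\Big)^2\Big(\frac b{er}\Big)^be^r,\qquad\|P\|^2\ge\sum_{l\le n_1}c_l^2\ge\frac\eta{10}. \tag{3.14}$$

By (3.10), the $l$-th coefficient of $(r-r_0)P$ differs from $\chi(l)$ times that of $(r-r_0)f_z$ by
$$\alpha_l\big(\chi(l-1)-\chi(l)\big)c_{l-1}+\alpha_{l+1}\big(\chi(l+1)-\chi(l)\big)c_{l+1}.$$
This sequence has Euclidean norm at most $2\alpha_n/(n-n_1)\le40\eta^{-1}\sqrt{n+b}$. For $q\ge2j$ we have $n+b\le R$, and so $\sqrt{n+b}\le R/\sqrt b$. Therefore
$$\|(r-r_0)P\|\le\frac{r_0}{\sqrt b}+\frac{40R}{\eta\sqrt b}\le\frac{42R}{\eta\sqrt b}.$$

*Step 3: testing the design.* Apply (2.2) to multiples of $r^j$. It shows that $\mu_j=r^{2j}\mu/(a)_{2j}$ satisfies the same inequalities relative to $\rho_b$, for degrees up to $n+1$. Set $\Delta=C_0R/\sqrt b$, where $C_0^2=20\cdot42^2\kappa/\eta^3$. Then
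$$\int_{|r-r_0|\le\Delta}P^2d\mu_j\ge\|P\|^2-\frac\kappa{\Delta^2}\|(r-r_0)P\|^2\ge\frac\eta{20}.$$
By Stirling's formula,
$$\frac{r^{2j}}{(a)_{2j}}\Big(\frac b{er}\Big)^be^r=\frac{(b/e)^b\,\Gamma(a)}{(a/e)^a\,\Gamma(b)}\,e^{-g(r)}\le C\sqrt{1+4j}\;e^{-g(r)}.$$
Together with (3.14), this proves (3.9).

Finally, $\Delta\le C_0R/\sqrt a$. Since $R^2/w^2\le1+a/q$, we also have $\Delta^2/w^2\le C_0^2\big(\frac1{2j}+\frac1q\big)$. The constant $C_0$ does not depend on $j$. Choosing first $j$ and then $q_0$ large makes $\Delta\le\eta w/4$. ∎

### 3.4 The minimal number of points

Define
$$F_1(r)=k(r)-k(R)-s(r-R),\qquad F_2(r)=g(r)-g(R)+s(r-R),$$
and
$$E=E(q,d,s)=\max_{|r-R|\le w}F_1(r)+\max_{|r-R|\le w}F_2(r). \tag{3.15}$$
Both functions are concave and vanish at $R$. Hence $E\ge0$, and for $F\in\{F_1,F_2\}$,
$$\theta^{-1}\max_{I_\theta}F\ \text{ is nonincreasing in }\theta. \tag{3.16}$$
We can now state the main result.

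**Theorem 3.6.** *Let $\kappa>1$ and $0<\varepsilon<1$. There are $c,C,q_0$, depending only on $\kappa$ and $\varepsilon$, such that*
$$cNe^{(1-\varepsilon)E}\le m_\kappa(q,d,s)\le CNe^{(1+\varepsilon)E} \tag{3.17}$$
*for all $q\ge q_0$, $d\ge1$ and $s\in[0,1]$. For every $q\ge1$ we have $m_\kappa\le CNe^{CE}$ and, with absolute constants,*
$$E\asymp\min\Big\{|s-s_*|\sqrt{q(q+d)},\ \ (s-s_*)^2\,\frac{(q+d)^3}{qd}\Big\}. \tag{3.18}$$

*Proof. Lower bound.* Put $\eta=\varepsilon/3$ and take $\Delta$ from Lemma 3.5. We claim that for each $F\in\{F_1,F_2\}$ there is an interval $W=[r_0-\Delta,r_0+\Delta]\subset I_{1-\eta}$ with
$$\min_WF\ge(1-\varepsilon)\max_{I_1}F-C. \tag{3.19}$$
Let $\hat r$ maximize $F$ on $I_1$.

If $\eta|\hat r-R|\ge\Delta$, take $r_0=R+(1-2\eta)(\hat r-R)$. Every point of $W$ has the form $R+\tau(\hat r-R)$ with $1-3\eta\le\tau\le1-\eta$. Concavity gives (3.19) with $C=0$.

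Otherwise $|\hat r-R|<w/4$, so $F'(\hat r)=0$. Take $r_0=\hat r$. Then $W\subset I_{1/2}$, where $|F''|\le Ca/R^2$ by Lemma 3.1 and $g''=-a/r^2$. Since $\Delta\le CR/\sqrt a$, Taylor's formula gives (3.19).

Call the two intervals $W_1$ and $W_2$, and consider any design with $\operatorname{cond}(\mathbf A)\le\kappa$. By (3.9), some $r_i$ lies in $W_1$. By (2.3) and Lemma 3.2(ii),
$$\kappa\lambda\ge cM^{-1/2}\exp\big(k(R)-sR+\min_{W_1}F_1\big). \tag{3.20}$$
By (2.3) and (3.9),
$$\frac m\lambda\ge\int_{W_2}e^{g(r)+sr}e^{-g(r)}d\mu\ge c\exp\big(g(R)+sR+\min_{W_2}F_2\big). \tag{3.21}$$
Multiplying these inequalities and using (3.3) and (3.19) proves the lower bound.

*Upper bound.* Choose $\theta\ge1$ and $J$ so that the factor in (3.8) is at most $1-\kappa^{-1/2}$. For every $q$ we may take $J=1$ and a constant $\theta=\theta(\kappa)$. For $q\ge q_0$ we may take $\theta=1+\varepsilon$, with $J$ large and $q_0\ge8J/\varepsilon$.

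On the shell $r\in I_\theta$, consider the probability measure
$$d\nu=Q^{-1}e^{sr}d\gamma,\qquad Q=\int_{r\in I_\theta}e^{sr}d\gamma .$$
Let $\hat r>0$ maximize $g(r)+sr$ on $I_\theta$, and put $\hat s=1-a/\hat r$. Optimality gives $(s-\hat s)(r-\hat r)\le0$ on $I_\theta$. Therefore
$$Q\le e^{(s-\hat s)\hat r}\int e^{\hat sr}d\gamma=e^{(s-\hat s)\hat r}(1-\hat s)^{-a}=e^{g(\hat r)+s\hat r}.$$
By (3.8), the Gram matrix of the $\Phi_{\mathbf n}$ in $L^2(\nu)$ has its spectrum in $[\kappa^{-1/2}Q^{-1},Q^{-1}]$. Let $v$ be an orthonormal basis of their span. By Lemma 3.2(i), (3.3) and (3.16), on the shell
$$|v|^2\le\sqrt\kappa\,Q\max_{I_\theta}e^{-sr}K(r)\le9\sqrt\kappa\,Ne^{\theta E}.$$
Apply Lemma 2.1(ii) with $\sqrt\kappa$ in place of $\kappa$. Returning to the basis $\Phi_{\mathbf n}$ multiplies the condition number by at most $\sqrt\kappa$. Thus $m_\kappa\le CNe^{\theta E}$, which gives both upper bounds.

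*Size of $E$.* By (3.16), replacing $I_1$ by $I_{1/2}$ in (3.15) changes $E$ by a factor of at most $2$. Put $\delta=|s-s_*|$, so that $|F_1'(R)|=|F_2'(R)|=\delta$. On $I_{1/2}$ we have $-F_1''\asymp M/R^2$ and $-F_2''\ge cM/R^2$. For $\sigma>0$,
$$\max_{0\le x\le w/2}(\delta x-\sigma x^2)\asymp\min\{\delta w,\ \delta^2/\sigma\}.$$
Hence $E\asymp\min\{\delta w,\ \delta^2R^2/M\}$, which is (3.18). ∎

The damping in Theorem 3.3 is thus essentially forced. Fix $\kappa>1$ and take any sequence $(q,d,s)$ with $q\to\infty$. Then $m_\kappa=O(N)$ if and only if
$$\Big|s-\frac{2q}{2q+d}\Big|=O\Big(\frac1{\sqrt{q(q+d)}}+\sqrt{\frac{qd}{(q+d)^3}}\Big).$$

## 4. Application to the classical expansions

### 4.1 Hermite functions

**Corollary 4.1.** *Fix $\kappa>1$. There are $c,C$, depending only on $\kappa$, such that for all $q\ge2$ and $d\ge1$,*
$$cNe^{c\min\{d,\sqrt{qd}\}}\le m_\kappa(q,d,1)\le CNe^{C\min\{d,\sqrt{qd}\}}. \tag{4.1}$$
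*The exponent in Theorem 3.6 satisfies*
$$E(q,d,1)\ge d\log\Big(1+\frac{2\sqrt{q(q+d)}}{2q+d}\Big). \tag{4.2}$$
*When both $q$ and $d$ tend to infinity,*
$$\log\frac{m_\kappa(q,d,1)}N\sim\begin{cases}2\sqrt{qd}&\text{if }q/d\to0,\\ d\log2&\text{if }q/d\to\infty.\end{cases}$$

*Proof.* Here $s-s_*=a/R$, so (3.18) gives $E\asymp aw/R\asymp\min\{d,\sqrt{qd}\}$. Theorem 3.6 with $\varepsilon=\frac12$ yields (4.1), except for the lower bound when $2\le q<q_0$. In that range $N\le(d+1)^{q_0}$, and Proposition 2.2 supplies the bound.

Since $F_1'=-u<0$ and $F_2'=a/r>0$,
$$E=\int_{R-w}^Ru\,dr+a\log(1+w/R).$$
Equation (3.2) can be written as
$$a/u=2R-r-u(a-ru).$$
The function $u$ is increasing, so $ru\le a$ for $r\le R$. Therefore $u\ge a/(2R-r)$ there, and integration gives (4.2).

In either limit, $u(a-ru)=o(R)$ uniformly on $[R-w,R]$. If $q/d\to\infty$, this holds because $a=o(R)$. If $q/d\to0$, it holds because $r/a\to1$ and $u\to1$, by Lemma 3.1. Thus $E\sim d\log(1+w/R)$ in both cases, and (3.17) gives the stated asymptotics. ∎

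For example, when $q=d$ the quantity inside the logarithm in (4.2) is $1+2\sqrt2/3>1.94$. For large $d$, every design with condition number at most $\kappa$ then has more than $1.94^dN$ points. By Theorem 3.3, changing the damping to $s=2/3$ reduces the requirement to $O(dN)$ Gaussian points for condition number $3$.

One might hope to keep a linear rule by tolerating a slowly growing condition number. The next result limits this possibility.

**Theorem 4.2.** *Let $s=1$ and $0<\varepsilon<1$. There is $c>0$, depending only on $\varepsilon$, such that for all $q,d\ge1$ every design of $m$ points satisfies*
$$\operatorname{cond}(\mathbf A)\ge c\min\Big\{e^{cM},\ \frac Nm\,e^{(1-\varepsilon)E}\Big\}.$$
*In particular, $\operatorname{cond}(\mathbf A)\ge c\,(N/m)\,e^{c\min\{q,d\}}$ with an absolute constant $c>0$.*

*Proof.* Put $\eta=\varepsilon/3$ and $\Delta=\eta w/4$. Let $\beta>0$ be small in terms of $\eta$. We may assume that $M$ is large and that $\kappa:=\operatorname{cond}(\mathbf A)\le e^{\beta M}$. We shall prove (3.9) for this $\Delta$, with a constant independent of $\kappa$.

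Repeat the construction of $P$ in Lemma 3.5 with $b=a$ and $n=\lfloor q/2\rfloor-J$, where $J=\lceil\beta M\rceil$. By (3.12), $\bar l\le(1-\eta/4)q/2$. For small $\beta$ and large $M$, both (3.13) and (3.14) remain valid, and $n_1-2J\ge(1-\eta/8)q/2$.

Let $\tilde P$ be the part of $P$ with indices above $n_1-2J$. The distribution $(c_l^2)$ has moment generating function $(1-\bar l(e^x-1)/a)^{-a}$. At $x=\tau M/q$ with $\tau$ small, its logarithm is at most $(1+C\tau)\bar lx$. Fixing $\tau$ small in terms of $\eta$, Chernoff's inequality gives $\|\tilde P\|\le e^{-c_1M}$, where $c_1$ depends only on $\eta$.

By (3.10), the coefficients of $(r-r_0)^JP$ with index at most $n_1-J$ equal those of $(r-r_0)^Jf_z$. The remaining ones equal those of $(r-r_0)^J\tilde P$. We bound these two functions separately.

For $X\sim\rho_a$ and $J\le a$, the Gamma moment bound reads $(\mathbb E|X-a|^{2J})^{1/2J}\le C\sqrt{aJ}$. As $R^2/a\le2w^2/M$, it gives $\|(r-r_0)^Jf_z\|\le(Cw\sqrt\beta)^J$. Next, $(r-r_0)^J\tilde P=(T_q-r_0)^J\tilde P$ has norm at most $(2w)^Je^{-c_1M}$, by Lemma 3.4. Hence, for small $\beta$,
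$$\Delta^{-J}\|(r-r_0)^JP\|\le(C\sqrt\beta/\eta)^J+(8/\eta)^Je^{-c_1M}\le2e^{-J}.$$
By (2.2), for large $M$,
$$\int_{|r-r_0|\le\Delta}P^2d\mu\ge\frac\eta{10}-4\kappa e^{-2J}\ge\frac\eta{20}.$$
Since $P^2\le(40/\eta)^2e^{-g}$, inequality (3.9) follows.

For $s=1$, the maximizers of $F_1$ and $F_2$ are the endpoints of $I_1$. Only the first case in the proof of (3.19) occurs. Multiplying (3.20) and (3.21) now gives $\kappa m\ge cNe^{(1-\varepsilon)E}$, as required.

For the last assertion take $\varepsilon=\frac12$. Use $E\ge cM$, and note that $\mathbf A$ is singular if $m<N$. ∎

### 4.2 Hermite polynomials

**Corollary 4.3.** *Fix $\kappa>1$. Along any sequence of pairs $(q,d)$, we have $m_\kappa(q,d,0)=O(N)$ if and only if $q^3=O(d)$.*

*Proof.* For $s=0$, (3.18) gives $E\asymp qw/R\asymp\min\{q,\sqrt{q^3/d}\}$. If $q^3/d$ is bounded, so is $E$, and we use $m_\kappa\le CNe^{CE}$. Otherwise, along a subsequence both $q$ and $E$ tend to infinity, and (3.17) applies. ∎

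The comparison made in [13] in low dimensions is therefore reversed in high dimensions. For fixed $q\ge2$ and $d\to\infty$, the Hermite polynomials admit stable designs with $O(d^q)$ points, while the Hermite functions require at least $e^{c\sqrt d}$.

## 5. Conclusions

We have determined how many points stable least squares needs with damped Hermite bases of large total degree, up to a constant and a factor $1\pm\varepsilon$ in the exponent. For Hermite functions of degree at least two, the cost of high dimension comes from the basis itself, and no choice of mapping or scaling removes it. The partial damping $s=2q/(2q+d)$ does remove it, and keeps the design a coordinatewise image of uniform random points.

Some questions remain open.

- *The best constant.* We have not optimized the factor $9$ in (3.7).
- *Fixed degree.* For fixed $q\ge2$, Corollary 4.1 shows that $\log m_\kappa(q,d,1)\asymp\sqrt d$. We do not know whether the ratio converges for every $q$ and $\kappa$.
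- *Gamma parameters.* The argument of Proposition 2.2 covers the Laguerre functions, but we have no counterpart of Theorem 3.6 for them.
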